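# Smoothing Spline Conditional Density Estimation: A Direct Proof of the Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the convergence theorems of Gu (1995) for penalized likelihood conditional density estimation. The assumptions are those of that paper, slightly weakened: the true log density lies in the model space, the eigenvalues of the penalty grow at least like $\nu^r$ with $r>1$, conditional variances are comparable between the truth and the estimate, and the eigenfunctions obey moment bounds. As $\lambda\to0$ and $n\lambda^{2/r}\to\infty$, the exact estimate and its computable version both converge at the rate $O_p(n^{-1}\lambda^{-1/r}+\lambda)$. The two results follow together from the score equation in a single direction, with no intermediate estimate. The existence theorem is also proved directly.

**Key words and phrases:** Céa's lemma, conditional distribution, density estimation, penalized likelihood, rate of convergence, spline interpolation.

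## 1. Introduction

Consider a random sample $T_i=(X_i,Y_i)$, $i=1,\ldots,n$, on a generic domain $\mathcal X\times\mathcal Y$, in which $X$ has density $f(x)$ and $Y$ given $X=x$ has density $e^{g_0(x,y)}/\int_{\mathcal Y}e^{g_0(x,y)}$. Gu (1995) estimates $g_0$ by minimizing

$$F(g)=-\frac1n\sum_{i=1}^n\Big\{g(T_i)-\log\int_{\mathcal Y}e^{g(X_i,y)}\Big\}+\frac\lambda2J(g),\tag{1.1}$$

where $J$ is a quadratic roughness penalty and $\lambda>0$. Minimization in a Hilbert space $\mathcal H$ gives the estimate $\hat g$. Minimization in a finite dimensional subspace $\mathcal H_n$ built from the data gives the computable estimate $\hat g_n$. The main theoretical results of that paper, Theorems A.2 and A.3, say that both converge at the rate $O_p(n^{-1}\lambda^{-1/r}+\lambda)$ when $g_0\in\mathcal H$, $\lambda\to0$ and $n\lambda^{2/r}\to\infty$, under the assumptions A.1–A.5 recalled in Section 3.

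For the proofs Gu (1995) refers to Gu and Qiu (1993), whose argument is developed further in Gu (2013, Chapter 9). That argument, the simplest previous one known to us, passes along the chain

$$g_0\ \longrightarrow\ g_1\ \longrightarrow\ \hat g\ \longrightarrow\ g_n\ \longrightarrow\ \hat g_n .$$

Here $g_1$ minimizes a quadratic approximation of (1.1), and $g_n$ is the projection of $\hat g$ on $\mathcal H_n$. Each link needs its own bound, and a curvature assumption is imposed on a set containing all five functions. The quadratic approximation also underlies Silverman (1982), Cox and O'Sullivan (1990), and Shi, Yu, Liu and Wang (2019).

We replace the four links by one. The projection of the *true* function on $\mathcal H_n$ is a spline that interpolates $g_0$ at the data. We differentiate (1.1) at the estimate, along the line joining the estimate to this interpolant. The resulting equation bounds the error after an application of the Cauchy–Schwarz inequality. With $g_0$ in place of the interpolant, the same lines treat $\hat g$.

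The ingredients are known. The eigenvalue analysis and the second moment calculations of Lemma 3.1 come from Gu and Qiu (1993) and Gu (1995). The choice of direction is the device of Céa (1964) for Galerkin approximations, which Filipovic and Tissot-Daguette (2026) apply to kernel least squares on a subspace. Projecting a fixed target on a random subspace is familiar from Rudi, Camoriano and Rosasco (2015), Marteau-Ferey, Bach and Rudi (2019), and Della Vecchia, De Vito, Mourtada and Rosasco (2020). Bias and variance are measured through dual norms at the truth, as they are here, by Marteau-Ferey, Ostrovskii, Bach and Rudi (2019). These statistical learning results use boundedness or tail conditions that Gu (1995) does not impose. Our contribution is to combine the ingredients so that his assumptions suffice and the intermediate estimates disappear.

Section 2 fixes the setting and proves existence. Section 3 proves the rates. Section 4 notes two refinements that the same proof yields.

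## 2. Penalized Likelihood Estimation

The setting throughout is that of Gu (1995). The domain $\mathcal Y$ has finite positive measure. The space $\mathcal H=J_\perp\oplus\mathcal H_J$ is a reproducing kernel Hilbert space on $\mathcal X\times\mathcal Y$. The null space $J_\perp$ of $J$ has finite dimension, and its orthogonal complement $\mathcal H_J$ has square norm $J$ and reproducing kernel $R_J$. We write $J(g,h)$ for the bilinear form of $J(g)$, and likewise for other quadratic forms. The computable estimate is sought in

$$\mathcal H_n=J_\perp\oplus\operatorname{span}\{R_J(T_i,\cdot),\ i=1,\ldots,n\}.$$

For each fixed $x$ the kernel of $\mathcal H$ is assumed bounded on $\mathcal Y$, so that

$$\sup_y|h(x,y)|\le\kappa(x)\|h\|_{\mathcal H},\qquad \kappa(x)<\infty.\tag{2.1}$$

Let $\mu_g(h|x)$, $v_g(h|x)$ and $v_g(h,k|x)$ denote mean, variance and covariance under the density $e^{g(x,y)}/\int_{\mathcal Y}e^{g(x,y)}$. By (2.1) one may differentiate under the integral sign, which gives

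$$\frac{d}{dt}\log\int_{\mathcal Y}e^{g+th}=\mu_{g+th}(h|x),\qquad \frac{d}{dt}\mu_{g+tu}(h|x)=v_{g+tu}(u,h|x).\tag{2.2}$$

In particular $F$ is convex. The following is Theorem 2.1 of Gu (1995), with the role of uniqueness made explicit. Its proof is not used in the analysis of the rates.

**Theorem 2.1.** *Let $\mathcal S$ be a closed subspace of $\mathcal H$ containing $J_\perp$. If $F$ has a minimizer in $J_\perp$, then it has one in $\mathcal S$. If the former is unique, so is the latter.*

**Proof.** Let $N$ be the space of $h\in J_\perp$ such that $F(g+th)=F(g)$ for all $g$ and $t$. Suppose that $g$ and $g+h$ minimize $F$ in the same subspace. Then $F$ is constant between them, so its second derivative $n^{-1}\sum_iv_{g+th}(h|X_i)+\lambda J(h)$ vanishes. Thus $h\in J_\perp$ and each $h(X_i,\cdot)$ is almost everywhere constant. It follows that $F(g'+th)-F(g')=ct$ with $c$ free of $g'$, and $g'=g$ shows that $c=0$. Hence $h\in N$. A unique minimizer in $J_\perp$ forces $N=\{0\}$, which proves the second claim.

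For existence, let $K$ be a complement of $N$ in $J_\perp$. On the finite dimensional space $K$ the convex function $F$ has exactly one minimizer, so it tends to infinity at infinity. By (2.1) the likelihood part of $F$ is Lipschitz, so for $k\in K$ and $h\in\mathcal H_J$,

$$F(k+h)\ge F(k)-CJ(h)^{1/2}+\lambda J(h)/2 .$$

Thus $F$ is continuous, convex and coercive on $K\oplus(\mathcal S\cap\mathcal H_J)$, and it attains its minimum there. Adding $N$ to this space gives $\mathcal S$ and does not change the minimum. ∎

## 3. Asymptotic Theory

Assume that $g_0\in\mathcal H$ and that, with probability tending to one, $F$ has a minimizer in $J_\perp$. Write $v=v_{g_0}$. The losses are defined through

$$V(h)=\int_{\mathcal X}v(h|x)f(x),\qquad \mathrm{SKL}(g,g_0)=\int_{\mathcal X}\{\mu_g(g-g_0|x)-\mu_{g_0}(g-g_0|x)\}f(x).$$

As in Gu (1995), functions of $x$ alone are excluded from $\mathcal H$, and $V$ is taken to be a square norm on $\mathcal H$.

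**Assumption A.1.** For every $\epsilon>0$, the inequality $V\le\epsilon J$ holds on some subspace of finite codimension.

This is complete continuity of $V$ relative to $J$. It provides the eigensystem in which the other assumptions are phrased (Weinberger (1974), Section 3.3): there are $\phi_\nu$ with dense span in $\mathcal H$, and $0\le\rho_\nu\uparrow\infty$, such that

$$V(\phi_\nu,\phi_{\nu'})=\delta_{\nu\nu'},\qquad J(\phi_\nu,\phi_{\nu'})=\rho_\nu\delta_{\nu\nu'}.$$

Indeed, $V$ is finite and, by Fatou's lemma, lower semicontinuous, hence continuous. As $J_\perp$ has finite dimension, $V+J$ is then equivalent to $\|\cdot\|_{\mathcal H}^2$. By A.1, $V$ is compact relative to $V+J$, and the spectral theorem applies.

**Assumption A.2.** For some $\beta>0$ and $r>1$, $\rho_\nu\ge\beta\nu^r$ for all large $\nu$.

**Assumption A.3.** There are constants $0<c_1\le1\le c_2<\infty$ such that, with probability tending to one,

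$$c_1v(h|x)\le v_g(h|x)\le c_2v(h|x),\qquad h\in\mathcal H,\ x\in\mathcal X,$$

for all $g$ on the segment from $g_0$ to the estimate under study.

**Assumption A.4.** $E\,v^2(\phi_\nu|X)\le c_3<\infty$ for all $\nu$.

**Assumption A.5.** $\operatorname{Var}\{\phi_\nu(X,Y)\phi_{\nu'}(X,Y)\}\le c_4<\infty$ for all $\nu,\nu'$.

Each of these is implied by the assumption of the same name in Gu (1995). His A.5 is the variance above, decomposed by conditioning on $X$. His A.3 is imposed on a convex set containing $g_0$, $g_1$, $\hat g$ and $\hat g_n$, and for Theorem A.3 also $g_n$.

**Theorem 3.1.** *Under A.1–A.4, as $\lambda\to0$ and $n\lambda^{2/r}\to\infty$, both $(V+\lambda J)(\hat g-g_0)$ and $\mathrm{SKL}(\hat g,g_0)$ are $O_p(n^{-1}\lambda^{-1/r}+\lambda)$. Moreover, with probability tending to one, $c_1V(\hat g-g_0)\le\mathrm{SKL}(\hat g,g_0)\le c_2V(\hat g-g_0)$.*

**Theorem 3.2.** *Under A.1–A.5, as $\lambda\to0$ and $n\lambda^{2/r}\to\infty$, the same conclusions hold for $\hat g_n$.*

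These are Theorems A.2 and A.3 of Gu (1995). There the two losses are joined by the sign $\sim$, which we read as saying that they share the stated bound. Example 3.1 below shows that their ratio need not stay bounded.

We work in the norm $\|h\|^2=(V+\lambda J)(h)$, for which the functions $e_\nu=(1+\lambda\rho_\nu)^{-1/2}\phi_\nu$ form an orthonormal basis. Comparison with $\int_0^\infty(1+\lambda\beta t^r)^{-1}dt$ gives

$$d=\sum_\nu(1+\lambda\rho_\nu)^{-1}=O(\lambda^{-1/r}).$$

The data enter through three forms, all continuous by (2.1):

$$Z(h)=\frac1n\sum_i\{h(T_i)-\mu_{g_0}(h|X_i)\},\qquad V_n(h)=\frac1n\sum_iv(h|X_i),\qquad U_n(h)=\frac1n\sum_ih^2(T_i).$$

Let $\|Z\|$ be the norm of $Z$ dual to $\|\cdot\|$.

**Lemma 3.1.** *Assume A.1 and A.2.*

(a) *$E\|Z\|^2=d/n$.*

(b) *Under A.4, with probability at least $1-4c_3d^2/n$, $|V_n(h)-V(h)|\le\|h\|^2/2$ for all $h\in\mathcal H$.*

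(c) *Under A.5, with probability at least $1-4c_4d^2/n$, $V(h)\le\lambda J(h)$ for all $h\in\mathcal H$ that vanish at $T_1,\ldots,T_n$.*

**Proof.** Each $Z(\phi_\nu)$ is the mean of $n$ independent centered terms of variance $V(\phi_\nu)=1$. Since $\|Z\|^2=\sum_\nu Z(e_\nu)^2$, (a) follows.

Let $B=V_n-V$ and $c=c_3$ for (b), and let $B=U_n-EU_n$ and $c=c_4$ for (c). Then $B(\phi_\nu,\phi_{\nu'})$ is the mean of $n$ independent centered terms of variance at most $c$. For (c) this is A.5. For (b) it follows from A.4 and $2v^2(\phi_\nu,\phi_{\nu'}|x)\le v^2(\phi_\nu|x)+v^2(\phi_{\nu'}|x)$. Hence

$$\Delta^2=\sum_{\nu,\nu'}B(e_\nu,e_{\nu'})^2\quad\text{satisfies}\quad E\Delta^2\le cd^2/n,$$

and $\Delta\le1/2$ with the stated probability. On that event the Cauchy–Schwarz inequality gives $|B(h)|\le\|h\|^2/2$ for finite combinations $h$ of the $e_\nu$. Continuity now gives (b).

For (c), such combinations satisfy $V(h)\le Eh^2(X,Y)\le U_n(h)+\|h\|^2/2$. The inequality between the outer terms extends to $\mathcal H$ by continuity. When $U_n(h)=0$ it reads $V(h)\le\lambda J(h)$. ∎

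**Proof of Theorems 3.1 and 3.2.** Let $\mathcal S$ be $\mathcal H$ or $\mathcal H_n$, let $g$ minimize $F$ in $\mathcal S$, and put $u=g-g_0$. Since $d^2/n\to0$, we may work on the event where A.3 and Lemma 3.1(b) hold, together with Lemma 3.1(c) if $\mathcal S=\mathcal H_n$. With $b=\{\lambda J(g_0)\}^{1/2}$ we have

$$|\lambda J(g_0,h)|\le b\|h\|,\qquad h\in\mathcal H.\tag{3.1}$$

Let $g_0-w$ be the projection of $g_0$ on $\mathcal S$ in the original inner product of $\mathcal H$. If $\mathcal S=\mathcal H$, then $w=0$. If $\mathcal S=\mathcal H_n$, orthogonality gives $w\in\mathcal H_J$, $w(T_i)=J(w,R_J(T_i,\cdot))=0$, and $J(w)=J(g_0,w)$. Lemma 3.1(c) and (3.1) then give $\|w\|^2\le2\lambda J(g_0,w)\le2b\|w\|$. In both cases,

$$\|w\|\le2b.\tag{3.2}$$

Define the symmetric bilinear form

$$A(h,k)=\frac1n\sum_i\int_0^1v_{g_0+tu}(h,k|X_i)\,dt+\lambda J(h,k).$$

By A.3 it lies between $c_1(V_n+\lambda J)$ and $c_2(V_n+\lambda J)$. So by Lemma 3.1(b),

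$$\tfrac12c_1\|h\|^2\le A(h)\le\tfrac32c_2\|h\|^2,\qquad h\in\mathcal H.\tag{3.3}$$

Now take $h=u+w=g-(g_0-w)$, which belongs to $\mathcal S$. The derivative of $F$ at $g$ in the direction $h$ is zero, that is,

$$\frac1n\sum_i\{\mu_g(h|X_i)-\mu_{g_0}(h|X_i)\}+\lambda J(u,h)=Z(h)-\lambda J(g_0,h).$$

By (2.2) the left side equals $A(u,h)$. Add $A(w,h)$ to both sides, and use (3.1)–(3.3) with the Cauchy–Schwarz inequality for $A$:

$$\tfrac12c_1\|h\|^2\le A(h)=Z(h)-\lambda J(g_0,h)+A(w,h)\le(\|Z\|+b+3c_2b)\|h\|.$$

Therefore

$$\|u\|\le\|h\|+\|w\|\le(2\|Z\|+10c_2b)/c_1 .$$

By Lemma 3.1(a), $\|u\|^2=O_p(d/n+b^2)=O_p(n^{-1}\lambda^{-1/r}+\lambda)$. Finally, (2.2) gives

$$\mathrm{SKL}(g,g_0)=\int_{\mathcal X}\int_0^1v_{g_0+tu}(u|x)\,dt\,f(x),$$

which by A.3 lies between $c_1V(u)$ and $c_2V(u)\le c_2\|u\|^2$. ∎

Theorem A.1 of Gu (1995), on the auxiliary estimate $g_1$, was not needed, but it follows as well. That estimate minimizes $-Z(g)+V(g-g_0)/2+\lambda J(g)/2$, so $(V+\lambda J)(g_1-g_0,h)=Z(h)-\lambda J(g_0,h)$ for all $h$. Hence $\|g_1-g_0\|\le\|Z\|+b$, which gives the same rate under A.1 and A.2 alone.

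The following example concerns only the reading of the sign $\sim$.

**Example 3.1.** *The two losses can differ in order.* Let $\mathcal X$ be a point and $\mathcal Y=\{-1,1\}^{\mathbb N}$ with the uniform probability measure. Take $g(y)=\sum_\nu\gamma_\nu y_\nu$ and $J(g)=\sum_\nu\nu^2\gamma_\nu^2$, with true coefficients $\gamma_{0,\nu}=\nu^{-3/2}/\log(\nu+2)$ and with $\lambda=n^{-1/2}$. Under $g$ the coordinates are independent, with means $\tanh\gamma_\nu$ and variances $\operatorname{sech}^2\gamma_\nu$. Thus $\phi_\nu=y_\nu\cosh\gamma_{0,\nu}$, and A.1, A.2 (with $r=2$), A.4 and A.5 hold.

The coefficients of $\hat g$ solve $\tanh\hat\gamma_\nu+\lambda\nu^2\hat\gamma_\nu=\bar Y_\nu$, where $\bar Y_\nu=\tanh\gamma_{0,\nu}+\epsilon_\nu$ is the sample mean of the $\nu$th coordinate and $E\epsilon_\nu^2\le1/n$. If $\lambda\nu^2\ge1$, then $|\hat\gamma_\nu|\le1$. For the other $\nu$ we have $|\tanh\hat\gamma_\nu|\le|\bar Y_\nu|$, and $\max|\epsilon_\nu|=o_p(1)$ by Chebyshev's inequality. So with probability tending to one the $\hat\gamma_\nu$ are bounded by a constant. This verifies A.3 for $\hat g$, and the mean value theorem gives

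$$\hat\gamma_\nu-\gamma_{0,\nu}=\frac{\epsilon_\nu-\lambda\nu^2\gamma_{0,\nu}}{\theta_\nu+\lambda\nu^2},\qquad 0<\theta\le\theta_\nu\le1,$$

with $\theta$ a constant. The terms in $\epsilon_\nu$ have total square norm $O_p(d/n)=O_p(\lambda^{3/2})$. The remaining terms have exact order $\min(\lambda\nu^2,1)\gamma_{0,\nu}$. Summing on each side of $\nu=\lambda^{-1/2}$ gives $V(\hat g-g_0)=O_p(\lambda/\log^2\lambda)$, whereas $\lambda J(\hat g-g_0)$ exceeds a positive multiple of $\lambda/|\log\lambda|$ with probability tending to one. Hence $(V+\lambda J)(\hat g-g_0)/\mathrm{SKL}(\hat g,g_0)\to\infty$ in probability.

## 4. Discussion

The interpolant $g_0-w$ enters the proof only through a direction of differentiation, and the likelihood is never evaluated at it. This is why curvature is needed only between the truth and the estimate. It is also why the rate of $\hat g_n$ can be obtained without first studying $\hat g$. As in the original theory, A.3 remains a hypothesis on the estimate, and we do not derive it in general from more primitive conditions.

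Two refinements known from later work (Gu and Wang (2003); Gu (2013), Chapter 9) need no new argument under the same assumptions. First, only property (3.1) of $b$ was used. Write $g_{0,\nu}=V(g_0,\phi_\nu)$ and suppose that $\sum_\nu\rho_\nu^pg_{0,\nu}^2<\infty$ for some $p\in[1,2]$. Then (3.1) holds with

$$b^2=\sum_\nu\frac{(\lambda\rho_\nu)^2g_{0,\nu}^2}{1+\lambda\rho_\nu}\le\lambda^p\sum_\nu\rho_\nu^pg_{0,\nu}^2,$$

and the rate improves to $O_p(n^{-1}\lambda^{-1/r}+\lambda^p)$. Second, $\mathcal H_n$ may be built from $q$ of the observations, selected without reference to their values. Lemma 3.1(c) is then applied to that subsample, and the proof is unchanged provided $q\lambda^{2/r}\to\infty$.
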